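\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\setenumerate[1]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\PEff}{PEff}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{When is the additional objective in vectorial penalisation necessary? Exact convex penalisation in ordered Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuous cone-convex map between Banach spaces, minimised over a closed convex set. The ordering cone is closed and generating and has a strictly positive functional. Vectorial penalisation recovers all Henig-properly efficient solutions from an unconstrained convex problem with one additional objective. We ask when this objective can be saved, allowing any continuous cone-convex map into the original image space that agrees with the objective on the feasible set. This is possible for all problems if and only if the image space has dimension at most two. For finite-dimensional problems and polyhedral cones, it is always possible if and only if the cone is simplicial. For a given linear objective with dense range on a separable space, it is possible for all feasible sets if and only if the objective is cone-Lipschitz, which is a converse to Ye's exact penalty principle. For bounded feasible sets and separable image spaces, it is always possible if and only if the cone is solid.
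\end{abstract}

\section{Introduction}

Let $f:X\to Y$ be minimised over a set $S\subseteq X$ with respect to an ordering cone $C\subseteq Y$. Two ways of removing the constraint by a finite penalty are in use. The classical one changes $f$ outside $S$ and keeps the image space. Its prototype is Clarke's penalisation by the distance function $d_S$ \cite[Proposition~2.4.3]{Clarke}. Ye \cite[Theorem~3.1]{Ye} extended it to objectives that are \emph{cone-Lipschitz}, meaning that
\[
 f(x)\leq_C f(x')+\|x-x'\|e\qquad(x,x'\in X)
\]
for some $e\in C$; the penalty term is then a multiple of $d_S(\cdot)e$. Further results on exact penalisation of vector problems can be found in \cite{ADS,HTY} and \cite[Section~9]{CM}.

The second way is the vectorial penalisation of Günther and Tammer \cite{GT}, which appends the penalty as a new objective and works in $Y\times\R$. Günther, Köbis, Schmölling and Tammer developed it in linear-topological spaces, first for efficient solutions \cite{GKST23} and then for Henig-properly efficient solutions \cite{GKST}. For a continuous $C$-convex map on $X$ and a closed convex set $S$, the extended problem is again convex, and its feasible properly efficient solutions are precisely those of the constrained problem (Proposition~\ref{p:vectorial}).

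These works study penalties of a prescribed form. They leave open whether the larger image space is needed at all, since a better choice of penalty within $Y$ might achieve the same. We address this question for convex problems. As competitors we admit \emph{all} continuous $C$-convex maps $F:X\to Y$ with $F=f$ on $S$. Under the standing assumption \eqref{A} below, the additional objective can be saved
\begin{enumerate}
\item for all convex problems on Banach spaces if and only if $\dim Y\leq2$ (Theorem~\ref{t:dimension});
\item for all finite-dimensional convex problems with a given polyhedral cone $C$ if and only if $C$ is simplicial (Theorem~\ref{t:shape});
\item for a given linear objective with dense range on a separable space, and all closed convex $S$, if and only if the objective is cone-Lipschitz (Theorem~\ref{t:linear});
\item for all convex problems with bounded $S$ and a given separable $Y$ if and only if $C$ is solid (Corollary~\ref{c:bounded}).
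\end{enumerate}
The positive parts of (1) and (2) give exact penalisations without a global Lipschitz assumption, in situations where no cone-convex penalty term can be added to $f$. The negative parts exhibit problems for which every competitor loses a properly efficient solution, whereas vectorial penalisation loses none. To our knowledge, no such separation of the two methods was known for convex problems.

Section~\ref{s:prelim} fixes the setting and recalls tools from convex analysis. Section~\ref{s:concepts} introduces the notions of exactness and two criteria for them. The main theorems are proved in Section~\ref{s:main}, and Section~\ref{s:concl} describes what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Ordered Banach spaces and notation}

All spaces are real, and $B_X$ is the closed unit ball of $X$. For a convex cone $C\subseteq Y$ we write $y\leq_C y'$ if $y'-y\in C$, and we put
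\[
 C^*=\{\ell\in Y^*\mid \ell\geq0\text{ on }C\},\qquad
 C^\#=\{\ell\in Y^*\mid \ell>0\text{ on }C\setminus\{0\}\}.
\]
Our standing assumption is
\begin{equation}
\begin{cases}
Y\neq\{0\}\text{ is a Banach space},\\
C\subseteq Y\text{ is a closed convex cone},\\
C-C=Y\text{ and }C^\#\neq\emptyset.
\end{cases}\tag{$A$}\label{A}
\end{equation}
Then $C$ is pointed, every finite subset of $Y$ has an upper bound in $C$, and $C^\#+C^*\subseteq C^\#$. Moreover, $y\in C$ if and only if $\ell(y)\geq0$ for all $\ell\in C^*$. The cone is \textbf{solid} if $\inte C\neq\emptyset$. It is \textbf{simplicial} if $(Y,C)$ is linearly isomorphic to $(\R^m,\R^m_\geq)$ for some $m$, where $\R^m_\geq=[0,\infty)^m$. Compositions are written as $\ell f=\ell\circ f$.

\subsection{Cone convexity and affine minorants}

Let $X$ be a Banach space. A map $f:X\to Y$ is \textbf{$C$-convex} if
\[
f(tx+(1-t)x')\leq_C tf(x)+(1-t)f(x')\qquad(x,x'\in X,\ 0\leq t\leq1),
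\]
or equivalently if $\ell f$ is convex for all $\ell\in C^*$. The normal cone of a convex set $S$ at $s\in S$ is $N_S(s)=\{\xi\in X^*\mid\xi(x-s)\leq0\text{ for all }x\in S\}$.

We use the following standard facts \cite[Chapter~2]{Zal}. A finite, lower semicontinuous convex function on $X$ is continuous. If $\varphi,\psi:X\to\R$ are continuous and convex, then $\partial\varphi$ has nonempty values and is bounded on compact sets, and
\[
 \varphi'(x;h)=\max_{\xi\in\partial\varphi(x)}\xi(h),\qquad
 \partial(\varphi+\psi)(x)=\partial\varphi(x)+\partial\psi(x).
\]
In the next two lemmas, $S\subseteq X$ is nonempty, closed and convex.

\begin{lemma}\label{l:minorants}
Let $\varphi_1,\dots,\varphi_m:X\to\R$ be continuous and convex, let $\lambda_1,\dots,\lambda_m>0$, and suppose that $V=\inf_S\sum_i\lambda_i\varphi_i$ is finite. Then there are continuous affine functions $a_i\leq\varphi_i$ on $X$ with $\sum_i\lambda_ia_i\geq V$ on $S$.
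\end{lemma}
\begin{proof}
Fenchel--Rockafellar duality \cite[Section~2.8]{Zal} provides $g_i\in X^*$ with
\[
 V=\inf_S\sum_i\lambda_ig_i-\sum_i\lambda_i\varphi_i^*(g_i),
\]
where $\varphi_i^*$ is the conjugate of $\varphi_i$. Take $a_i=g_i-\varphi_i^*(g_i)$.
\end{proof}

\begin{lemma}\label{l:bound}
Let $0\in S$, and let $\varphi:X\to\R$ be continuous and convex with $\varphi\leq M$ on $\rho B_X$, where $\rho>0$. If $V=\inf_S\varphi$ is finite, then $\varphi+\rho^{-1}(M-V)d_S\geq V$ on $X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:minorants}, there is a continuous affine $a\leq\varphi$ with $a\geq V$ on $S$. Since $a(0)\geq V$ and $a\leq M$ on $\rho B_X$, its Lipschitz constant is at most $(M-V)/\rho$. Hence $\varphi\geq a\geq V-\rho^{-1}(M-V)d_S$.
\end{proof}

\section{Solution concepts and exactness}\label{s:concepts}

A \textbf{convex problem} $(f,S)$ consists of a continuous $C$-convex map $f:X\to Y$, defined on a whole Banach space $X$, and a nonempty closed convex set $S\subseteq X$. For $\lambda\in C^*$ we write $V(\lambda)=\inf_S\lambda f$. By translation we may assume $0\in S$ and $f(0)=0$ whenever this is convenient.

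\subsection{Proper efficiency}

A point $\bar x\in S$ is \textbf{Henig-properly efficient} \cite{Henig} if there is a convex cone $H\neq Y$ with $C\setminus\{0\}\subseteq\inte H$ and $f(\bar x)-f(x)\notin\inte H$ for all $x\in S$. For this form of the definition see \cite[Proposition~3.10]{GKST}. The set of these points is denoted by $\PEff(f,S,C)$. We recall the usual scalarisation.

\begin{lemma}\label{l:scalar}
For a convex problem, $\bar x\in\PEff(f,S,C)$ if and only if $\bar x$ minimises $\lambda f$ on $S$ for some $\lambda\in C^\#$.
\end{lemma}
\begin{proof}
Given $\lambda$, take $H=\{y\mid\lambda(y)\geq0\}$. Given $H$, the convex set $f(S)+C$ misses the open convex set $f(\bar x)-\inte H$. Separation yields $\lambda\in Y^*$ with $\lambda f(\bar x)-\lambda(h)<\lambda f(x)$ for $x\in S$ and $h\in\inte H$. The choice $x=\bar x$ shows that $\lambda\in C^\#$, and letting $h\to0$ gives minimality.
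\end{proof}

\subsection{From constrained to unconstrained problems}

For convex problems, one additional objective always suffices. The next statement is the representation studied in \cite[Theorem~4.20 and Corollary~4.23]{GKST}, in a case where it follows directly from scalar theory. The counterexample $f(t)=-\sqrt t$ on $[0,1]$ in \cite{GKST} does not apply, because that function has no finite convex extension to $\R$.

\begin{proposition}\label{p:vectorial}
For every convex problem, the map $(f,d_S):X\to Y\times\R$ is continuous and $(C\times\R_\geq)$-convex, and
\[
 \PEff(f,S,C)=S\cap\PEff\big((f,d_S),X,C\times\R_\geq\big).
\]
\end{proposition}
\begin{proof}
The function $d_S$ is continuous and convex, and $(C\times\R_\geq)^\#=C^\#\times(0,\infty)$. By Lemma~\ref{l:bound}, a point of $S$ minimises $\lambda f$ on $S$ if and only if it minimises $\lambda f+Kd_S$ on $X$ for some $K>0$. Now apply Lemma~\ref{l:scalar}.
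\end{proof}

We compare this with all convex reformulations that stay in $Y$.

\begin{definition}
A \textbf{convex penalisation} of $(f,S)$ is a continuous $C$-convex map $F:X\to Y$ with $F=f$ on $S$. It is called
\begin{enumerate}
\item \textbf{exact} if $\PEff(f,S,C)=\PEff(F,X,C)$;
\item \textbf{exact on $S$} if $\PEff(f,S,C)=S\cap\PEff(F,X,C)$.
\end{enumerate}
\end{definition}

The second notion corresponds to Proposition~\ref{p:vectorial}. Since the inclusion $\supseteq$ in (2) always holds, it only requires that no solution is lost. Our positive results give the stronger property (1), and our negative results exclude even the weaker property (2). The following two lemmas serve these two purposes.

\begin{lemma}\label{l:exact}
Let $F$ be a convex penalisation with $\lambda F\geq V(\lambda)$ on $X$ for all $\lambda\in C^\#$, and let $c\in C\setminus\{0\}$. Then $F+d_S(\cdot)c$ is an exact convex penalisation.
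\end{lemma}
\begin{proof}
For $\lambda\in C^\#$, the function $\lambda F+\lambda(c)d_S$ equals $\lambda f$ on $S$ and is strictly larger than $V(\lambda)$ outside $S$. Its minimisers on $X$ are therefore the minimisers of $\lambda f$ on $S$. Lemma~\ref{l:scalar} completes the proof.
\end{proof}

We call $s\in S$ a \textbf{regular solution with weight $\lambda\in C^\#$} if $f$ is differentiable at $s$, the derivative $Df(s)$ has dense range, and
\[
 N_S(s)=\{-\theta\,\lambda Df(s)\mid\theta\geq0\}.
\]

\begin{lemma}\label{l:regular}
Let $s$ be a regular solution with weight $\lambda$, and let $F$ be a convex penalisation. Then:
\begin{enumerate}
\item $s\in\PEff(f,S,C)$, and $s\in\PEff(F,X,C)$ if and only if $s$ minimises $\lambda F$ on $X$.
\item For all $\ell\in C^*$, we have $\partial(\ell F)(s)\subseteq\{\ell Df(s)-\theta\,\lambda Df(s)\mid\theta\geq0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
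For $\mu\in C^\#$, the point $s$ minimises $\mu f$ on $S$ if and only if $-\mu Df(s)\in N_S(s)$. As the range of $Df(s)$ is dense, this means that $\mu$ is a positive multiple of $\lambda$. If $s$ minimises $\mu F$ on $X$, it also minimises $\mu f$ on $S$. Thus (1) follows from Lemma~\ref{l:scalar}. If $\xi\in\partial(\ell F)(s)$, then $s$ minimises $\ell f-\xi$ on $S$, so $\xi-\ell Df(s)\in N_S(s)$. This is (2).
\end{proof}

\section{Penalisation without an additional objective}\label{s:main}

\subsection{The number of objectives}

We begin with the class of all convex problems. Here the answer depends only on the dimension of the image space.

\begin{theorem}\label{t:dimension}
Assume \eqref{A}. The following assertions are equivalent:
\begin{enumerate}
\item $\dim Y\leq2$.
\item Every convex problem with values in $Y$ has an exact convex penalisation.
\item Every convex problem $(f,S)$ with values in $Y$ has a convex penalisation that is exact on $S$.
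\end{enumerate}
If $\dim Y\geq3$, then (3) fails on $X=Y\times Z$ for every infinite-dimensional separable Banach space $Z$. In particular, for $3\leq\dim Y<\infty$ it fails on every infinite-dimensional separable Banach space.
\end{theorem}

\begin{proof}
Clearly (2) implies (3).

\medskip\noindent\emph{Proof that (1) implies (2).}
We may assume that $(Y,C)=(\R^m,\R^m_\geq)$ with $m\leq2$, that $0\in S$ and that $f(0)=0$. For $m=1$, Lemmas~\ref{l:bound} and~\ref{l:exact} give the claim. Let $m=2$. For $t\in[0,1]$ put $\lambda=(t,1-t)$ and $W(t)=-V(\lambda)$. As a supremum of affine functions, $W:[0,1]\to[0,\infty]$ is convex and lower semicontinuous. Choose $N>0$ larger than each of $W(0),W(1)$ that is finite.

For every $M\geq0$, the set
\[
 I_M=\{t\in(0,1)\mid N<W(t)\leq M\}
\]
is bounded away from $0$ and $1$. Indeed, suppose that $t_k\in I_M$ and $t_k\to0$. Lower semicontinuity gives $W(0)\leq M$, hence $W(0)<N$. Convexity on $[0,t_1]$ then gives $\limsup_k W(t_k)\leq W(0)<N$, a contradiction. The endpoint $1$ is treated in the same way.

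Now let $t\in(0,1)$ satisfy $N<W(t)<\infty$, and abbreviate $W=W(t)$. By Lemma~\ref{l:minorants}, there are $a_j=g_j-\alpha_j\leq f_j$, with $g_j\in X^*$ and $\alpha_j\geq0$, such that
\[
 b:=-W-\lambda_1a_1-\lambda_2a_2\leq0\quad\text{on }S.
\]
With $\sigma=-b(0)\geq0$ we have $W=\sigma+\lambda_1\alpha_1+\lambda_2\alpha_2$. Choose $i=i(t)\in\{1,2\}$ with $\sigma+\lambda_i\alpha_i\geq W/2$, and define $A_t=a_i+b/\lambda_i$. Then
\begin{equation}\label{e:At}
 A_t\leq f_i\ \text{ on }S,\qquad \lambda_iA_t+\lambda_{3-i}f_{3-i}\geq-W\ \text{ on }X.
\end{equation}

We claim that $\sup_tA_t(x)<\infty$ for each $x\in X$. Put $M=\max\{0,f_1(-8x),f_2(-8x)\}$. From $\sum_j\lambda_ja_j(-8x)\leq M$ we get $-\sum_j\lambda_jg_j(x)\leq(M+W)/8$. Hence
\[
 b(x)\leq\frac{M+W}{8}-\sigma,\qquad
 a_i(x)=\frac{a_i(2x)-\alpha_i}{2}\leq\frac{f_i(2x)-\alpha_i}{2}.
\]
Since $\sigma+\lambda_i\alpha_i/2\geq W/4$, it follows that
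\[
 A_t(x)\leq\frac{f_i(2x)}{2}+\frac{M-W}{8\lambda_i}.
\]
The last term is negative unless $t\in I_M$, and on $I_M$ the weight $\lambda_i$ is bounded away from zero. This proves the claim.

Choose $\rho>0$ with $f_1,f_2\leq1$ on $\rho B_X$ and set, with $\sup\emptyset=-\infty$,
\[
 F_j=\max\Big\{f_j,\ \sup_{t:\ i(t)=j}A_t\Big\}+\frac{1+N}{\rho}\,d_S\qquad(j=1,2).
\]
These functions are finite, convex and lower semicontinuous, hence continuous. By \eqref{e:At}, $F=f$ on $S$. For all $t\in(0,1)$ we have $\lambda F\geq-W(t)$ on $X$. This follows from Lemma~\ref{l:bound} if $W(t)\leq N$, from \eqref{e:At} if $N<W(t)<\infty$, and it is trivial if $W(t)=\infty$. Lemma~\ref{l:exact} yields (2).

\medskip\noindent\emph{Proof that (3) fails if $\dim Y\geq3$.}

\emph{Step 1: the problem.} The boundary of $C$ contains a nonzero point. By the Bishop--Phelps theorem \cite{BP}, the support points of a closed convex set are dense in its boundary. Hence there are $c\in C\setminus\{0\}$ and $\ell\in C^*\setminus\{0\}$ with $\ell(c)=0$. Fix $w\in Y$ with $\ell(w)=1$.

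The sets $C^\#$ and $C^*$ have the same linear span, and this span separates the points of $Y$. We can therefore choose $\mu,\mu'\in C^\#$ such that $\ell,\mu,\mu'$ are linearly independent and $\mu(c)=\mu'(c)=1$. For $k\geq1$ put
\[
 \mu_k=\mu+\tfrac1k(\mu'-\mu)\in C^\#.
\]

Let $(e_k,e_k^*)_{k\geq1}$ be a biorthogonal system in $Z$ such that the $e_k$ span a dense subspace and $\|e_k^*\|=1$, for example a suitably scaled Markushevich basis. Write $z_k=e_k^*(z)$; then $z_k\to0$ for every $z\in Z$. Let $(j_k)$ be a sequence of positive integers that takes each positive integer value infinitely often. On $X=Y\times Z$, with the sum norm, define
\begin{gather*}
 A_k(y,z)=k(z_k-1)-\mu_k(y),\qquad g_k(y,z)=\ell(y)+j_kz_k,\\
 f(y,z)=y+\Big(\max_{k\geq1}A_k(y,z)\Big)c,\qquad
 S=\{x\in X\mid g_k(x)\geq0\text{ for all }k\}.
\end{gather*}
Since $A_k\to-\infty$ uniformly near each point, the maximum is locally a finite one. (Building convex functions from weak$^*$ null sequences in this way is a familiar device; see \cite{BFV}.) Thus $(f,S)$ is a convex problem. Note that $\ell f(y,z)=\ell(y)$ is linear.

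\emph{Step 2: regular solutions.} Choose $y_k$ with $\ell(y_k)=0$ and $(\mu'-\mu)(y_k)=k^2$. Then
\[
A_i(y_k,0)=-\mu(y_k)-i-k^2/i
\]
is maximal only for $i=k$. For sufficiently small $\eta_k>0$, the maximum defining $f$ therefore equals $A_k$ near
\[
 s_k=(y_k+\eta_kj_kw,\,-\eta_ke_k).
\]
The derivative $Df(s_k)(y,z)=y+(kz_k-\mu_k(y))c$ is surjective. We have $g_k(s_k)=0$ and $g_i(s_k)=\eta_kj_k>0$ for $i\neq k$. For the weight
\[
 \lambda_k=\ell+\tfrac{j_k}{k}\mu_k\in C^\#
\]
we obtain $\lambda_kf=g_k-j_k$ near $s_k$. In particular, $\lambda_kDf(s_k)=g_k$ and $\lambda_kf(s_k)=-j_k$.

Let $v\in Y\times\operatorname{span}\{e_i\mid i\geq1\}$ satisfy $g_k(v)\geq0$. The numbers $g_i(v)$ take only finitely many values, so $s_k+\tau v\in S$ for small $\tau>0$. Such directions are dense in the half-space $\{g_k\geq0\}$. Hence $N_S(s_k)=\{-\theta g_k\mid\theta\geq0\}$, and $s_k$ is a regular solution with weight $\lambda_k$.

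\emph{Step 3: the contradiction.} Suppose that a convex penalisation $F$ is exact on $S$. By Lemma~\ref{l:regular} and the sum rule, there are $\theta_k\geq0$ such that $\xi_k=\ell f-\theta_kg_k$ satisfies
\[
 \xi_k\in\partial(\ell F)(s_k),\qquad-\xi_k\in\partial\big(\tfrac{j_k}{k}\mu_kF\big)(s_k).
\]
As $\xi_k(s_k)=\ell F(s_k)$ and $\lambda_kF(s_k)=-j_k$, the two subgradient inequalities read
\begin{equation}\label{e:two}
 \ell F\geq\xi_k,\qquad\tfrac{j_k}{k}\mu_kF\geq-j_k-\xi_k\qquad\text{on }X.
\end{equation}
The function $\ell F$ is bounded above near $0$. The first inequality thus gives $\|\xi_k\|\leq L$ with $L$ independent of $k$. Restricting $\xi_k$ to $Z$, we find $\theta_kj_k\leq L$.

Fix a positive integer $j\geq2L$ and put $x^0=(-4jw,0)$. Whenever $j_k=j$, we have $\theta_k\leq1/2$ and $-\xi_k(x^0)=4j(1-\theta_k)\geq2j$. The second inequality in \eqref{e:two} then gives $\mu_kF(x^0)\geq k$. This holds for infinitely many $k$, although $(\mu_k)$ is bounded.
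\end{proof}

The positive part of the theorem cannot be obtained by adding a $C$-convex term to $f$, and in particular not by Clarke's penalisation.

\begin{example}\label{ex:noterm}
Let $X=Y=\R^2$, $C=\R^2_\geq$, $S=\{(u,z)\mid z\geq0\}$ and
\[
 f(u,z)=\Big(-u,\ \max_{k\geq1}\big(2ku-k^2+k^{3/2}z\big)\Big),
\]
where $k$ runs through the positive integers. Then $(k,0)$ is a regular solution with weight $\lambda=(2k,1)$, and $\lambda Df(k,0)=(0,k^{3/2})$. Let $p=(p_1,p_2)$ be $C$-convex and vanish on $S$. Each $p_i$ is constant on the line $z=0$, so it does not depend on $u$. Let $\kappa_i\in\R$ be its derivative on this line in the direction $(0,-1)$. If $f+p$ were exact on $S$, Lemma~\ref{l:regular} would give $2k\kappa_1+\kappa_2\geq k^{3/2}$ for all $k$, which is impossible.
\end{example}

\subsection{Finite-dimensional problems and the shape of the cone}

The counterexample in Theorem~\ref{t:dimension} uses an objective that is unbounded on a bounded set. This cannot occur in finite dimensions, where a different obstruction appears. We first isolate the property of the cone that causes it.

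\begin{definition}
Let $\dim Y<\infty$. The cone $C$ has \textbf{property (Q)} if there are a homogeneous quadratic map $q:\R^2\to Y$ with values in $C$, linearly dependent functionals $\ell_1,\dots,\ell_4\in C^*$, and pairwise linearly independent linear forms $\pi_1,\dots,\pi_4$ on $\R^2$ such that
\[
 \ell_iq(u)=\pi_i(u)^2\qquad(u\in\R^2,\ i=1,\dots,4).
\]
\end{definition}

The reduction to dimension three in the next proof follows an idea of Aubrun, Lami and Palazuelos \cite{ALP}, who used it for tensor products of cones.

\begin{lemma}\label{l:Q}
Assume \eqref{A} and $\dim Y<\infty$. Then $C$ has property (Q) in each of the following cases: $C$ is polyhedral but not simplicial; $C$ is a Lorentz cone of dimension at least three; $C$ is the cone of positive semidefinite symmetric matrices of order at least two.
\end{lemma}
\begin{proof}
For the Lorentz cone $\{y\mid y_0\geq\|(y_1,y_2,\dots)\|_2\}$, take $q(u)=(u_1^2+u_2^2,u_1^2-u_2^2,2u_1u_2,0,\dots)$ and the functionals $y_0\pm y_1$, $y_0\pm y_2$. For matrices, let $q(u)$ be $uu^\top$ padded with zeros, and take $y_{11}$, $y_{22}$ and $y_{11}+y_{22}\pm2y_{12}$.

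Let $C$ be polyhedral and not simplicial. Then $\dim Y\geq3$, and we argue by induction on $\dim Y$.

Suppose that $\dim Y=3$. Choose coordinates on $Y^*$ such that the first one vanishes on one extreme ray of $C^*$ and is positive on the others. The extreme rays can then be written as those of $(0,0,1)$ and $(1,t_i,h_i)$, $i=1,\dots,r$, where $r\geq3$ and $t_1<\dots<t_r$. The points $(t_i,h_i)$ are the vertices of the epigraph of a piecewise affine convex function. By a further linear change we may arrange that
\[
 t_1=0,\quad t_2=1,\quad h_1=h_2=0,\quad\min_{i\geq3}\frac{h_i}{t_i(t_i-1)}=1.
\]
In the dual coordinates, put $q(u)=(u_1^2,\,2u_1u_2+u_2^2,\,u_2^2)$. The generators of $C^*$ take the values $u_2^2$ and
\[
 (u_1+t_iu_2)^2+\big(h_i-t_i(t_i-1)\big)u_2^2
\]
at $q(u)$. All of them are nonnegative, so $q(u)\in C$. At least four are squares of pairwise independent linear forms, and four functionals on $Y$ are linearly dependent.

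Now let $\dim Y\geq4$. A polytope of dimension at least three that is both simple and simplicial is a simplex \cite[\S12]{Bro}. Hence $C$ or $C^*$ has a facet $G$ that is not simplicial.

For every facet $G=K\cap\ker a$ of a pointed, solid polyhedral cone $K$, where $a\in K^*$, there is a linear projection $P$ onto $\ker a$ with $P(K)\subseteq G$. Indeed, take $Py=y-a(y)(y^0-Mv)$ with $a(y^0)=1$ and $v$ in the relative interior of $G$. For large $M$, this sends each of the finitely many generators of $K$ into $G$.

If $G$ is a facet of $C$, induction provides $q$ and $\ell_i$ for $G$, and we use $q$ and $\ell_iP$ for $C$. If $G$ is a facet of $C^*$, induction applied to the dual cone of $G$ in $(\operatorname{span}G)^*$ provides $q_0$ and $\ell_i\in G$. We keep these $\ell_i$ and define $q$ by $\ell(q(u))=(P\ell)(q_0(u))$ for $\ell\in Y^*$.
\end{proof}

\begin{theorem}\label{t:shape}
Assume \eqref{A} and $\dim Y<\infty$.
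\begin{enumerate}
\item If $C$ is simplicial, then every convex problem whose objective is bounded on bounded sets has an exact convex penalisation.
\item If $C$ has property (Q), then there is a convex problem $(f,S)$ on $Y\times\R^2$, with $f$ a polynomial of degree two, for which no convex penalisation is exact on $S$.
\end{enumerate}
In particular, if $C$ is polyhedral, all convex problems on finite-dimensional spaces have exact convex penalisations if and only if $C$ is simplicial.
\end{theorem}

\begin{proof}
The last assertion follows from (1), (2) and Lemma~\ref{l:Q}.

\medskip\noindent(1) Let $C=\R^m_\geq$ and $0\in S$. For each $\lambda\in C^\#$ with finite $V(\lambda)$, take $a_i\leq f_i$ as in Lemma~\ref{l:minorants}, with linear parts $g_i$. Put
\[
 b=V(\lambda)-\sum_i\lambda_ia_i,\qquad\Gamma=\sum_i\lambda_i\|g_i\|.
\]
Then $b\leq0$ on $S$, and hence $b(x)\leq\Gamma\|x\|$ on $X$. If $\Gamma=0$, we already have $\lambda f\geq V(\lambda)$ on $X$. Otherwise define $A_{\lambda,i}=a_i+\|g_i\|\,b/\Gamma$. Then $A_{\lambda,i}\leq f_i$ on $S$ and $\sum_i\lambda_iA_{\lambda,i}=V(\lambda)$ on $X$. Moreover,
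\[
 A_{\lambda,i}(x)\leq a_i(0)+2\|g_i\|\|x\|\leq\sup\{f_i(x')\mid\|x'\|\leq2\|x\|\}<\infty .
\]
Thus $F_i=\max\{f_i,\sup_\lambda A_{\lambda,i}\}$ def\-ines a convex penalisation to which Lemma~\ref{l:exact} applies.

\medskip\noindent(2) We construct a feasible set with a sequence of facets. Across these facets, exactness requires ever larger jumps of the derivative of $F$, while convexity keeps the relevant jumps bounded.

\emph{Step 1: the problem.} Write $q(\cdot,\cdot)$ for the symmetric bilinear map associated with $q$. Any three of the $\pi_i^2$ are linearly independent. Hence $\dim Y\geq3$, and there is a relation $\sum_{i=1}^4\gamma_i\ell_i=0$ with all $\gamma_i\neq0$. Since $C^\#$ is open, we can choose $\ell_0\in C^\#$ outside the span of $\ell_1,\ell_2$. The form $(\ell_1+\ell_2)q$ is positive definite, so there is $w\in\R^2$ for which
\[
 n:=(\ell_1+\ell_2)q(w,\cdot)
\]
is linearly independent of each $\pi_i$. Note that $n(w)>0$. On $X=Y\times\R^2$, with a Euclidean norm, define for $k\geq1$
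\begin{gather*}
 \lambda_k=\ell_1+\big(1+\tfrac1k\big)\ell_2+\tfrac1{k^2}\ell_0\in C^\#,\qquad
 g_k(y,u)=\lambda_k(y)+2k\,\lambda_kq(w,u),\\
 f(y,u)=y+q(u),\qquad S=\{x\in X\mid g_k(x)\geq0\text{ for all }k\}.
\end{gather*}
The map $f$ is $C$-convex because $q$ takes values in $C$. The functionals $g_k/k$ converge in norm to $(y,u)\mapsto2n(u)$. In particular, $\|g_k\|\to\infty$.

Let $\Phi_k$ be the set of points $x$ with $g_k(x)=0$ near which $S$ coincides with $\{g_k\geq0\}$. We claim:
\begin{equation}\label{e:facet}
 \text{if }n(u)>0,\text{ then }(y,u)\in\Phi_k\text{ for some }y\in Y.
\end{equation}
As $\ell_1+\ell_2$, $\ell_2$ and $\ell_0$ are independent, for each $M$ there is $y$ with
\[
 \lambda_i(y)=M\big(\tfrac1i-\tfrac1k\big)^2-g_k(0,u)\qquad\text{for all }i\geq1 .
\]
Then $g_k(y,u)=0$. Since $g_i(0,u)\to\infty$, a large $M$ gives $g_i(y,u)>0$ for all $i\neq k$. By the convergence of $g_i/i$, these inequalities hold on a common neighbourhood of $(y,u)$. This proves \eqref{e:facet}.

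Choose $s_k=(y_k,kw)\in\Phi_k$. The derivative $Df(s_k)$ is surjective and $\lambda_kDf(s_k)=g_k$. So $s_k$ is a regular solution with weight $\lambda_k$.

\emph{Step 2: the jump across a facet.} Let $F$ be any convex penalisation. Fix $k$, and let $h$ be the unit vector with $g_k(h)=-\|g_k\|$. For $\ell\in C^*$ and $x=(y,u)\in\Phi_k$ put
\[
 \kappa_\ell(x)=(\ell F)'(x;h)-\ell Df(x)h .
\]
These numbers are limits of expressions linear in $\ell$, so they respect all linear relations between elements of $C^*$. As in Lemma~\ref{l:regular}(2), every subgradient of $\ell F$ at $x$ has the form $\ell Df(x)-\tau g_k/\|g_k\|$ with $\tau\geq0$. By the formula for the directional derivative, $\kappa_\ell(x)$ is the largest such $\tau$. Thus $\kappa_\ell(x)\geq0$, and for all $x'=(y',u')\in X$,
\begin{equation}\label{e:tangent}
 \ell F(x')\geq\ell(y')+2\ell q(u,u')-\ell q(u)-\kappa_\ell(x)\,g_k(x')/\|g_k\| .
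\end{equation}
Insert $x'=Rh$ with $R>0$. Since $F$ is bounded on $RB_X$, we get
\begin{equation}\label{e:growth}
 0\leq\kappa_\ell(y,u)\leq\frac{\ell q(u)}{R}+K_{\ell,R}(1+\|u\|),
\end{equation}
where $K_{\ell,R}$ depends neither on $k$ nor on $(y,u)\in\Phi_k$.

\emph{Step 3: $\kappa_{\ell_1}$ and $\kappa_{\ell_2}$ are constant on $\Phi_k$.} Let $i\in\{1,\dots,4\}$, and let $x,x'\in\Phi_k$ satisfy $\pi_i(u)=\pi_i(u')$. For $\ell=\ell_i$, equality holds in \eqref{e:tangent} at $x'$. The linear part of the right-hand side is therefore a subgradient of $\ell_iF$ at $x'$. Since $\ell_iDf(x)=\ell_iDf(x')$, this gives $\kappa_{\ell_i}(x)\leq\kappa_{\ell_i}(x')$, and by symmetry the two numbers agree.

Each $\pi_i$ maps the half-plane $\{n>0\}$ onto $\R$. By \eqref{e:facet}, there are thus functions $\psi_i:\R\to[0,\infty)$ with $\kappa_{\ell_i}(y,u)=\psi_i(\pi_i(u))$ on $\Phi_k$, and
\begin{equation}\label{e:ridge}
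 \sum_{i=1}^4\gamma_i\psi_i(\pi_i(u))=0\qquad\text{whenever }n(u)>0 .
\end{equation}
We use the classical differencing argument for ridge functions (cf.\ \cite{Pinkus}). Given $t,\tau\in\R$, choose $v_i\in\ker\pi_i$ with $\pi_1(v_i)=\tau$ for $i=2,3,4$. Choose $u$ with $\pi_1(u)=t$ and $n(u)>\sum_{i=2}^4|n(v_i)|$. Taking successive differences of \eqref{e:ridge} at $u$ along $v_2,v_3,v_4$ removes the last three terms and leaves
\[
 \psi_1(t+3\tau)-3\psi_1(t+2\tau)+3\psi_1(t+\tau)-\psi_1(t)=0 .
\]
Hence $r\mapsto\psi_1(r\tau)$ is a polynomial of degree at most two on $\mathbb Z$.

Apply \eqref{e:growth} at the point $u$ with $\pi_1(u)=t$ and $n(u)=1$. This gives
\[
 0\leq\psi_1(t)\leq t^2/R+K'_R(1+|t|)\qquad(t\in\R,\ R>0),
\]
with $K'_R$ independent of $k$. As $R$ is arbitrary, the polynomial has no quadratic term. As it is nonnegative on $\mathbb Z$, it has no linear term. Since $\tau$ is arbitrary, $\psi_1\equiv\psi_1(0)\leq K'_1$. The same argument applies to $\psi_2$.

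\emph{Step 4: the contradiction.} By Step 3, and by \eqref{e:growth} for $\ell_0$ with $R=1$, the sequence
\[
 \kappa_{\lambda_k}(s_k)=\kappa_{\ell_1}(s_k)+\big(1+\tfrac1k\big)\kappa_{\ell_2}(s_k)+\tfrac1{k^2}\kappa_{\ell_0}(s_k)
\]
is bounded. Therefore $(\lambda_kF)'(s_k;h)=\kappa_{\lambda_k}(s_k)-\|g_k\|$ is negative for large $k$. By Lemma~\ref{l:regular}, these $s_k$ lie in $\PEff(f,S,C)\setminus\PEff(F,X,C)$.
\end{proof}

\subsection{Linear objectives and bounded feasible sets}

Both preceding obstructions involve nonlinear objectives and unbounded feasible sets. For cones with empty interior, neither is needed. In fact, for linear objectives with dense range on separable spaces, Ye's hypothesis is necessary, and a single feasible set detects its failure.

A bounded linear operator $T:X\to Y$ is cone-Lipschitz if and only if there is $e\in C$ with
\begin{equation}\label{e:coneLip}
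 \|\ell T\|\leq\ell(e)\qquad\text{for all }\ell\in C^*.
\end{equation}
By an \textbf{ellipsoid} in $X$ we mean a set $E=J(B_{\ell^2})$, where $J:\ell^2\to X$ is a compact operator with dense range. It is compact and convex. Every separable Banach space contains one: take $Jh=\sum_i2^{-i}h_ix_i$ with $(x_i)$ dense in $B_X$.

\begin{theorem}\label{t:linear}
Assume \eqref{A}. Let $X$ be a separable Banach space, let $T:X\to Y$ be a bounded linear operator with dense range, and let $E\subseteq X$ be any ellipsoid. The following assertions are equivalent:
\begin{enumerate}
\item $T$ is cone-Lipschitz.
\item There is $e\in C$ such that $T+d_S(\cdot)e$ is an exact convex penalisation of $(T,S)$ for every nonempty closed convex $S\subseteq X$.
\item $(T,E)$ has a convex penalisation that is exact on $E$.
\end{enumerate}
If they fail, then $\PEff(T,E,C)\setminus\PEff(F,X,C)$ is dense in the nonempty set $\PEff(T,E,C)$ for every convex penalisation $F$ of $(T,E)$.
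\end{theorem}

\begin{proof}
If \eqref{e:coneLip} holds, then $\lambda T+\lambda(e)d_S\geq V(\lambda)$ for $\lambda\in C^\#$. Lemma~\ref{l:exact} gives (2), with $e+c$ in place of $e$. This is the argument of Clarke and Ye. Clearly (2) implies (3). It remains to prove the density statement when (1) fails.

For $g\in X^*\setminus\{0\}$, the unique minimiser of $g$ on $E$ is
\[
 s(g)=-J\big(J^*g/\|J^*g\|\big).
\]
If $g'\in X^*$ is also minimised at $s(g)$, then $J^*g'$ attains its minimum over $B_{\ell^2}$ at $-J^*g/\|J^*g\|$. Since $J^*$ is injective, $g'$ is a nonnegative multiple of $g$. Hence $\PEff(T,E,C)$ consists of the points $s(\lambda T)$ with $\lambda\in C^\#$, and each of them is a regular solution with weight $\lambda$.

Fix a convex penalisation $F$ and $\ell\in C^\#$. We approximate $s(\ell T)$ by lost solutions. Choose $x^0\in X$ with $\ell Tx^0=\min_E\ell T-1$. Let $L$ bound the norms of the subgradients of $\ell F$ on $E$, and put $M=2L+3\|\ell T\|$.

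Let $(x_i)$ be dense in $X$, and let $c_k\in C$ be an upper bound of $F(x^0),\pm Tx_1,\dots,\pm Tx_k$. Since \eqref{e:coneLip} fails for $e=kMc_k$, after normalisation there is $\mu_k\in C^*$ with
\[
 \|\mu_kT\|=M,\qquad\mu_k(c_k)<1/k .
\]
Thus $\mu_kF(x^0)<1/k$. Moreover, the bounded sequence $(\mu_kT)$ tends to zero on a dense set, hence uniformly on compact sets. Put $g_k=(\ell+\mu_k)T$ and $s_k=s(g_k)$. Then $J^*g_k\to J^*(\ell T)$ in norm, so $s_k\to s(\ell T)$.

Suppose that $s_k\in\PEff(F,X,C)$. By Lemma~\ref{l:regular} and the sum rule, there is $\theta\geq0$ such that $\xi=\ell T-\theta g_k$ satisfies $\xi\in\partial(\ell F)(s_k)$ and $-\xi\in\partial(\mu_kF)(s_k)$. We have
\[
 \theta\|g_k\|\leq L+\|\ell T\|,\qquad\|g_k\|\geq2(L+\|\ell T\|),
\]
so $\theta\leq1/2$. Using $\ell T(s_k-x^0)\geq1$, we obtain
\[
 \frac1k>\mu_kF(x^0)\geq\mu_kTs_k+\xi(s_k-x^0)
 \geq\frac12+(1-\theta)\mu_kTs_k+\theta\,\mu_kTx^0 .
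\]
The last two terms tend to zero as $k\to\infty$. Hence $s_k\notin\PEff(F,X,C)$ for all large $k$.
\end{proof}

\begin{corollary}\label{c:bounded}
Assume \eqref{A}, and let $Y$ be separable. The following assertions are equivalent:
\begin{enumerate}
\item $C$ is solid.
\item Every convex problem $(f,S)$ with bounded $S$ has an exact convex penalisation of the form $f+d_S(\cdot)e$ with $e\in C$.
\item Every convex problem $(f,S)$ with linear $f$ and compact $S$ has a convex penalisation that is exact on $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (1) and choose $e_0$ with $e_0+B_Y\subseteq C$, so that $\lambda(e_0)\geq\|\lambda\|$ on $C^*$. Let $0\in S\subseteq RB_X$, $f(0)=0$ and $\|f\|\leq1$ on $\rho B_X$. For $\lambda\in C^\#$ of norm one, every subgradient of $\lambda f$ at $0$ has norm at most $1/\rho$. Hence $V(\lambda)\geq-R/\rho$. By Lemma~\ref{l:bound}, the map $f+\rho^{-1}(1+R/\rho)d_S(\cdot)e_0$ satisfies the hypothesis of Lemma~\ref{l:exact}. This proves (2), which implies (3).

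Under (3), Theorem~\ref{t:linear} shows that the identity of $Y$ is cone-Lipschitz. This means that $e+B_Y\subseteq C$ for some $e$, so $C$ is solid.
\end{proof}

The criterion of Theorem~\ref{t:linear} is easy to evaluate for objectives arising in optimal control.

\begin{example}
Let $\Omega=(0,1)^n$, let $X=Y=L^2(\Omega)$, and let $C$ be the cone of nonnegative functions. A bounded operator $T$ is cone-Lipschitz exactly when it is Hilbert--Schmidt. Indeed, if $T$ has a square-integrable kernel $K$, take $e(\omega)=\|K(\omega,\cdot)\|_2$. Conversely, $Tx\leq_C\|x\|e$ for all $x$ implies $\sum_i|Tx_i|^2\leq e^2$ almost everywhere for each finite orthonormal family $(x_i)$.

Let $T=(-\Delta)^{-1}$ be the control-to-state map of the Dirichlet problem. It has dense range and eigenvalues $\pi^{-2}|k|^{-2}$, where $k\in\{1,2,\dots\}^n$. It is therefore Hilbert--Schmidt if and only if $n\leq3$. For $n\leq3$, every closed convex control constraint can be removed by Clarke's penalisation. For $n\geq4$, every convex penalisation of an ellipsoidal constraint loses a dense subset of the properly efficient controls. By Proposition~\ref{p:vectorial}, vectorial penalisation retains all of them.
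\end{example}

\section{Conclusions}\label{s:concl}

For convex problems, vectorial penalisation is strictly more powerful than convex penalisation in the original image space. Under \eqref{A}, two objectives never require a third, while every image space of dimension at least three admits a problem that requires one more objective. One more is always enough. We also determined when it can be saved for finite-dimensional problems with polyhedral cones, for linear objectives with dense range on separable spaces, and for bounded feasible sets with separable image spaces.

The finite-dimensional classification is incomplete for non-polyhedral cones. Theorem~\ref{t:shape} covers those with property (Q), including the Lorentz and semidefinite cones of Lemma~\ref{l:Q}. We do not know whether every non-simplicial cone admits a counterexample with finitely many variables.

\begin{thebibliography}{99}

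\bibitem{ADS} M.~Apetrii, M.~Durea and R.~Strugariu, A new penalization tool in scalar and vector optimizations, \emph{Nonlinear Anal.} 107 (2014), 22--33.

\bibitem{ALP} G.~Aubrun, L.~Lami and C.~Palazuelos, Universal entangleability of non-classical theories, arXiv:1910.04745 (2019).

\bibitem{BP} E.~Bishop and R.~R.~Phelps, The support functionals of a convex set, \emph{Proc. Sympos. Pure Math.} 7 (1963), 27--35.

\bibitem{BFV} J.~M.~Borwein, S.~Fitzpatrick and J.~Vanderwerff, Examples of convex functions and classifications of normed spaces, \emph{J. Convex Anal.} 1 (1994), 61--73.

\bibitem{Bro} A.~Br{\o}ndsted, \emph{An Introduction to Convex Polytopes}, Springer, 1983.

\bibitem{CM} L.~Cheng and W.~Mao, Theory of generating spaces of convex sets and their applications to solvability of convex programs in Banach spaces, arXiv:2210.09596 (2022).

\bibitem{Clarke} F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

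\bibitem{GKST23} C.~Günther, E.~Köbis, P.~Schmölling and C.~Tammer, Vectorial penalisation in vector optimisation in real linear-topological spaces, \emph{J. Nonlinear Var. Anal.} 7 (2023).

\bibitem{GKST} C.~Günther, E.~Köbis, P.~Schmölling and C.~Tammer, Proper efficiency results in vector optimisation in real linear-topological spaces based on vectorial penalisation, arXiv preprint, May 2026.

\bibitem{GT} C.~Günther and C.~Tammer, Relationships between constrained and unconstrained multi-objective optimization and application in location theory, \emph{Math. Methods Oper. Res.} 84 (2016), 359--387.

\bibitem{Henig} M.~I.~Henig, Proper efficiency with respect to cones, \emph{J. Optim. Theory Appl.} 36 (1982), 387--407.

\bibitem{HTY} X.~X.~Huang, K.~L.~Teo and X.~Q.~Yang, Calmness and exact penalization in vector optimization with cone constraints, \emph{Comput. Optim. Appl.} 35 (2006), 47--67.

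\bibitem{Pinkus} A.~Pinkus, \emph{Ridge Functions}, Cambridge University Press, 2015.

\bibitem{Ye} J.~J.~Ye, The exact penalty principle, \emph{Nonlinear Anal.} 75 (2012), 1642--1654.

\bibitem{Zal} C.~Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.

\end{thebibliography}

\end{document}
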